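# A Root-Exponential Law for the Stable Capacity of Width-One Tanh and Arctangent Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chain is a layered neural network with one neuron in every layer. Martin's dimension count allows a chain with $L$ layers of weights to learn up to $2L+1$ input-output pairs stably. This paper determines how much of that capacity survives when the equations of learning must remain solvable under perturbations of a given size $\delta$.

The results hold for tanh, for the arctangent, and for every sigmoid whose inverse is a Pick function other than a linear fractional map. Some saturating sigmoids are included. No set of $k$ pairs tolerates perturbations larger than $Ck\,e^{-\pi\sqrt k}$, whatever the depth and the weights. Suitably chosen pairs tolerate perturbations of size $ck^{-9}e^{-\pi\sqrt k}$ with only $O(k)$ layers. The capacity at tolerance $\delta\le 1/2$ therefore has order $\min\{L,\log^2(1/\delta)\}$. For sufficiently deep chains it is asymptotic to $\pi^{-2}\log^2(1/\delta)$ as $\delta\to0$, and so is the fat-shattering dimension of the class of all chains.

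## 1. INTRODUCTION

The capacity of a layered network is usually measured against its number of parameters. Martin (Reference 1) bounded it by that number, using the stable values of dimension theory (Reference 2). Lower bounds of the same order are known for networks with wide layers (References 3 through 5). For tanh networks of any architecture, the derivatives with respect to the parameters are linearly independent at almost every parameter (Reference 6). Networks of width one approximate every continuous monotone function if the activation is a leaky rectifier (Reference 7), and they approximate a step if it is analytic and not affine (Reference 8). Complexity bounds that do not depend on depth have been obtained by restricting the norms of the weights (Reference 9). Here we study networks of width one, with no restriction on depth or weights.

Martin's first example is a chain of two neurons. He shows that a saturating sigmoid lets it learn monotone triples that the arctangent cannot learn, and he proposes it as a building block for larger nets. In a longer chain, each new neuron adds two to his bound. That bound is qualitative: it asks only that a solution survive *sufficiently small* perturbations.

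We determine the largest perturbation that can be survived. For the sigmoids described in the abstract, and for the most favorable $k$ pairs, it is $e^{-\pi\sqrt k}$ up to a power of $k$. This optimum is reached at a depth within a constant factor of the least that Martin's count permits. Hence, at tolerance $\delta$, the count has the right order up to a depth of order $\log^2(1/\delta)$, and beyond that depth it overstates the capacity by an unbounded factor. The only depth-independent bound for this class that we know from earlier work is the $O(1/\delta)$ that holds for all monotone functions.

Three classical ideas are used. Long compositions of interval maps have been controlled through the Pick property of their inverses in one-dimensional dynamics (Reference 10). Root-exponential estimates for Blaschke products with clustered zeros come from approximation theory (References 11 through 13); our Lemma A.2 and our choice of nodes are variants of those estimates. The coordinate in Lemma A.4 is Koenigs' linearization at a fixed point (Reference 14). The new elements are a comparison inequality for two arbitrary chains and a construction that attains the resulting bound at linear depth.

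Section 2 describes chains and their sigmoids. Section 3 attaches a margin to a stable value. The two bounds are stated in Section 4, and Section 5 converts them into formulas for capacity. Section 6 is a summary. The longer proofs are in the Appendix. The mark //// closes a proof, remark, or example.

## 2. CHAINS AND THEIR TRANSFER FUNCTION

By a *sigmoid* we mean a continuous, nondecreasing function $S:\mathbb R\to[-1,1]$ that has limits $\pm1$ at $\pm\infty$ and is strictly increasing on $S^{-1}((-1,1))$. It may saturate. Its inverse $S^{-1}$ is defined on $(-1,1)$.

A *chain of depth* $L$ has weights $W=(w_1,\dots,w_L)$, shifts $B=(\beta_1,\dots,\beta_{L+1})$, and transfer function (TF)

$$T_{W,B}(I)=S\big(w_LS(\cdots w_1S(I+\beta_1)+\beta_2\cdots)+\beta_{L+1}\big),\qquad (I\in\mathbb R).\tag{2.1}$$

This is the architecture $(1,1,\dots,1)$ of Reference 1. Its TF is monotone.

For an open interval $J$, let $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$.

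**Definition 2.1** - A real function on $J$ is a *Pick function* if it extends holomorphically to $\mathbb C_J$ and the extension maps the open upper half-plane into itself. We call $S$ a *Pick sigmoid* if $S^{-1}$ is a Pick function on $(-1,1)$.

**Definition 2.2** - A sigmoid is *nondegenerate* if there is an open interval on which it is real analytic and is not of the form $(at+b)/(ct+d)$.

**Example 2.1** - The following are nondegenerate Pick sigmoids.

| $S(t)$ | $S^{-1}(y)$ |
|---|---|
| $\tanh t$ (the logistic function, rescaled) | $\frac12\log\frac{1+y}{1-y}$ |
| $\frac2\pi\tan^{-1}t$ | $\tan(\pi y/2)$ |
| $\sin t$ on $[-\frac\pi2,\frac\pi2]$, constant on either side | $\sin^{-1}y$ |
| $t/\sqrt{1+t^2}$ | $\tan(\sin^{-1}y)$ |

The third one saturates. ////

**Fact 2.1** (Loewner; Reference 15, Section V.4) - If $g$ is a Pick function on $(-1,1)$, then $g'(0)>0$, and there is a probability measure $\mu$ on $[-1,1]$ such that

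$$g(z)=g(0)+g'(0)\int\frac{z}{1-\theta z}\,d\mu(\theta),\qquad (z\in\mathbb C_{(-1,1)}).\tag{2.2}$$

**Proposition 2.1** - Let $T$ be a nonconstant composition of affine maps and Pick sigmoids, and let $J_T$ be the interior of $T(\mathbb R)$. Every $y\in J_T$ has exactly one preimage $g(y)$, and either $g$ or $-g$ is a Pick function on $J_T$.

*Proof* - The claim is clear for a single map. Suppose it holds for $T_1$ and $T_2$, with inverses $g_1$ and $g_2$, and let $T=T_2\circ T_1$ be nonconstant. Then $J_T\subset J_{T_2}$. By uniqueness of preimages, $g_2(J_T)\subset T_1(\mathbb R)$. Since $g_2(J_T)$ is an open interval, it lies in $J_{T_1}$. Thus $g=g_1\circ g_2$ is holomorphic on $\mathbb C_{J_T}$, and it either preserves or exchanges the two half-planes. ////

## 3. STABLE VALUES AND THEIR MARGIN

Fix inputs $I_1,\dots,I_k$ and define $F:\mathbb R^{2L+1}\to\mathbb R^k$ by

$$F(W,B)=\big(T_{W,B}(I_1),\dots,T_{W,B}(I_k)\big).$$

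For desired responses $D=(O_1,\dots,O_k)$, the equations of learning are $F(W,B)=D$. Vectors will be measured in the maximum norm.

**Definition 3.1** - The vector $D$ is a *$\delta$-stable value* of $F$ if $D$ is a value of every continuous $G:\mathbb R^{2L+1}\to\mathbb R^k$ that satisfies $\|G-F\|<\delta$ at every point.

**Definition 3.2** - The *margin* $m(k,L)$ is the supremum of those $\delta>0$ for which, with some choice of $k$ inputs, $F$ has a $\delta$-stable value. It is zero if there is no such $\delta$. The *capacity at tolerance* $\delta$, written $C_\delta(L)$, is the largest $k$ for which such a choice exists.

**Remark 3.1** - A $\delta$-stable value is stable in the sense of Reference 1. Theorem 4.2 of that report therefore gives

$$C_\delta(L)\le 2L+1\qquad\text{for every }\delta>0.\tag{3.1}$$

For tanh, this cannot be improved without taking $\delta$ into account. When all weights are nonzero, the $2L+1$ derivatives of the TF with respect to the parameters are linearly independent (Reference 6, Theorem 1.3). So $F$ is a local diffeomorphism for some $2L+1$ inputs, and it has a $\delta$-stable value for some unspecified $\delta>0$. ////

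**Remark 3.2** - Taking $G=F-\xi$ shows that, if $D$ is $\delta$-stable, then $D+\xi$ can be learned exactly whenever $\|\xi\|<\delta$. In particular, the inputs are distinct. Our upper bound uses only two of these responses. ////

## 4. CAPACITY OF A CHAIN

The first theorem limits how often two chains can cross each other by a given amount.

**Theorem 4.1** - There is an absolute constant $C$ with the following property. Let $T_1$ and $T_2$ be compositions, of any lengths, of affine maps and Pick sigmoids, with values in $[-1,1]$. Suppose that $I_1<\dots<I_k$, that $\delta>0$, and that

$$(-1)^i\,[T_1(I_i)-T_2(I_i)]\ge\delta,\qquad(i=1,\dots,k).$$

Then $\delta\le Ck\,e^{-\pi\sqrt k}$.

*Proof* - See Appendix.

The second theorem is the construction. It does not require the Pick property.

**Theorem 4.2** - Let $S$ be a nondegenerate sigmoid. There are constants $A,c>0$, depending only on $S$, such that for every $k\ge1$ and every $L\ge Ak$ there are $k$ inputs for which $F$ has a $\delta$-stable value with $\delta=ck^{-9}e^{-\pi\sqrt k}$.

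*Proof* - See Appendix.

Together they give the main result.

**Theorem 4.3** - If $S$ is a nondegenerate Pick sigmoid, then

$$c\,k^{-9}e^{-\pi\sqrt k}\ \le\ m(k,L)\ \le\ C\,k\,e^{-\pi\sqrt k},\qquad(L\ge Ak).\tag{4.1}$$

The upper bound holds for every $L$.

*Proof* - The lower bound is Theorem 4.2. For the upper bound, let $D$ be $\delta$-stable and arrange the inputs in increasing order. By Remark 3.2, the responses $O_i+(-1)^i\delta/2$ and $O_i-(-1)^i\delta/2$ are produced by two chains. Apply Theorem 4.1 to their TFs. ////

**Remark 4.1** - The construction begins with about $\tau^{-2}$ copies of one neuron working on an interval of length about $\tau$, where $\tau$ has order $k^{-1/2}$. In a suitable coordinate, this neuron is exactly a translation by $\tau$. Perturbing the individual copies then acts, to first order, as a convolution. The Fourier transform of its kernel is at least $c\tau^2e^{-\pi|\omega|}$ up to frequencies of order $1/\tau$. Consequently the chain can imitate any small perturbation that is holomorphic in the strip $|\operatorname{Im}x|<\pi$. The same strip appears in the upper bound as a conformal image of $\mathbb C_J$, which explains why the two exponents agree. ////

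## 5. APPLICATIONS

**Definition 5.1** (Reference 16) - The *fat-shattering dimension* $\operatorname{fat}_\delta$ of the class of all chains with sigmoid $S$ is the largest $k$ for which there are pairs $(I_i,O_i)$, $i=1,\dots,k$, with the following property. For every choice of signs $\epsilon_i=\pm1$, some chain, of any depth, satisfies $\epsilon_i[T(I_i)-O_i]\ge\delta$ for all $i$.

**Theorem 5.1** - Let $S$ be a nondegenerate Pick sigmoid, let $0<\delta\le1/2$, and put $\ell=\log(1/\delta)$. The constants below are positive and depend only on $S$.

(a) For every $L\ge1$,

$$c'\min\{L,\ell^2\}\le C_\delta(L)\le C'\min\{L,\ell^2\}.$$

(b) As $\delta\to0$, uniformly for $L\ge A\ell^2$,

$$C_\delta(L)=\frac{\ell^2}{\pi^2}+O(\ell\log\ell),\qquad \operatorname{fat}_\delta=\frac{\ell^2}{\pi^2}+O(\ell\log\ell).$$

*Proof* - If $k$ pairs are $\delta$-stable, or are shattered as in Definition 5.1, Theorem 4.1 gives

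$$\pi\sqrt k\le\ell+\log k+\log C.$$

This implies $k=O(\ell^2)$, and then the upper bounds in (b). Together with Inequality 3.1, it gives the upper bound in (a).

Varying the last shift, with the last weight zero, shows that $0$ is a $\frac12$-stable value when $k=1$. Thus $C_\delta(L)\ge1$. Now let $k=\lfloor a\min\{L,\ell^2\}\rfloor$, where $a$ is a small constant. If $k\ge1$, then $L\ge Ak$ and

$$\delta\le e^{-\sqrt{k/a}}\le ck^{-9}e^{-\pi\sqrt k}.$$

Theorem 4.2 gives $C_\delta(L)\ge k$, and (a) follows.

Finally, let $k=\lfloor(\ell-20\log\ell)^2/\pi^2\rfloor$. For large $\ell$, we have $k\le\ell^2$ and $ck^{-9}e^{-\pi\sqrt k}\ge c\ell^2\delta\ge2\delta$. Theorem 4.2 provides a $2\delta$-stable value. By Remark 3.2, this gives both lower bounds in (b). ////

**Remark 5.1** - Reference 1 found saturation helpful for learning all monotone triples with two neurons. Saturation does not by itself raise the capacity of a long chain. The saturating sine and the slowly converging arctangent of Example 2.1 have the same leading term in Theorem 5.1(b). By Theorem 4.2, no nondegenerate sigmoid has a smaller one. ////

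**Remark 5.2** - The upper bound needs some hypothesis on $S$. A piecewise linear sigmoid with a corner between two different positive slopes reproduces a leaky rectifier on any compact interval, after affine changes of variable. Width-one networks of leaky rectifiers approximate every continuous monotone function (Reference 7). For such a sigmoid, $\operatorname{fat}_\delta$ has order $1/\delta$. ////

## 6. SUMMARY AND CONCLUSIONS

A margin was attached to the stable values of the equations of learning. For chains with a nondegenerate Pick sigmoid, the best margin on $k$ pairs was shown to be $e^{-\pi\sqrt k}$ up to a power of $k$, and $O(k)$ layers suffice to reach it. This determines the order of the capacity at every depth and at every tolerance $\delta\le1/2$. It also determines the leading constant for deep chains.

The inputs in the construction are chosen for the purpose and are strongly clustered. No lower bound is claimed for prescribed inputs. The exact power of $k$ in Inequality 4.1 remains open, as does the margin when $k$ is close to $2L+1$.

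## Appendix

## PROOF OF THEOREMS 4.1 AND 4.2

Both proofs use the kernel

$$K(t)=\log\coth\frac{|t|}4=2\sum_{j\ \mathrm{odd},\ j\ge1}\frac{e^{-j|t|/2}}{j}.\tag{A.1}$$

The series shows that $K$ is decreasing and convex on $(0,\infty)$, that $K(t+r)\le e^{-r/2}K(t)$ for $t,r>0$, and that $\int_{\mathbb R}K=\pi^2$. Also $K(t)\le\log(1+4/|t|)$.

### The upper bound

**Lemma A.1** - Let $J=(b-R,b+R)$ with $R\le1$, and put $y(s)=b+R\tanh(s/2)$. Let $g_1$ and $g_2$ be Pick functions on $J$ that agree at the distinct points $y(s_1),\dots,y(s_n)$. Suppose that, for some constant $\gamma$, we have $g_1>\gamma>g_2$ on a subinterval $(y(t)-r,\,y(t)+r)$ of $J$. Then

$$\sum_{j=1}^nK(t-s_j)\le\log(144/r)-|t|.$$

*Proof* - Put $y_0=y(t)$ and $\eta=g_1(y_0)-g_2(y_0)>0$. Apply Fact 2.1 to $g_j(y_0+rz)$, noting that $0<1-\theta z\le2$ for $-1<z<1$. Letting $z\to-1$ for $g_1$ and $z\to1$ for $g_2$ gives

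$$g_1(y_0)-\gamma\ge \tfrac r2 g_1'(y_0),\qquad \gamma-g_2(y_0)\ge \tfrac r2 g_2'(y_0).$$

Hence

$$g_1'(y_0)+g_2'(y_0)\le2\eta/r.\tag{A.2}$$

Let $v=\tanh(t/2)$ and $M(z)=b+R(z+v)/(1+vz)$. This Pick function maps $(-1,1)$ onto $J$. It satisfies $M(\tanh(s/2))=y(t+s)$ and

$$r\le R(1-|v|)\le M'(0)=R(1-v^2)\le4e^{-|t|}.\tag{A.3}$$

The substitution $z=2\zeta/(1+\zeta^2)$ maps the unit disk onto $\mathbb C_{(-1,1)}$ and sends $\tanh(s/4)$ to $\tanh(s/2)$. Put $a_j=g_j'(y_0)M'(0)$. Fact 2.1, applied to $g_j\circ M$, gives

$$U(\zeta)\equiv(1-\zeta^2)\,(g_1-g_2)(M(z))=(1-\zeta^2)\eta+2\zeta\,[a_1P_1(\zeta)-a_2P_2(\zeta)].$$

Here each $P_j$ is an average of functions

$$\frac{1-\zeta^2}{1-2\zeta\cos\alpha+\zeta^2}=\frac12\left[\frac{1+\zeta e^{i\alpha}}{1-\zeta e^{i\alpha}}+\frac{1+\zeta e^{-i\alpha}}{1-\zeta e^{-i\alpha}}\right].$$

Thus $\operatorname{Re}P_j>0$ and $P_j(0)=1$. It follows that $|P_j|^{1/2}\le\sqrt2\operatorname{Re}P_j^{1/2}$, so the mean of $|P_j|^{1/2}$ on a circle about $0$ is at most $\sqrt2$. The mean of $|U|^{1/2}$ is therefore at most $\sqrt{2\eta}+\sqrt{8(a_1+a_2)}$.

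Let $\Pi$ be the finite Blaschke product with zeros $\tanh((s_j-t)/4)$. These are zeros of $U$, so $|U/\Pi|^{1/2}$ is subharmonic. Letting the radius of the circle tend to $1$ and squaring, we obtain

$$\eta/|\Pi(0)|\le4\eta+16(a_1+a_2).$$

By Inequalities A.2 and A.3,

$$\frac1{|\Pi(0)|}\le4+\frac{32M'(0)}r\le\frac{36M'(0)}r\le\frac{144\,e^{-|t|}}r.$$

The logarithm of the left side is $\sum_jK(t-s_j)$. ////

**Lemma A.2** - Suppose that $t_1<\dots<t_n$ and that $\sum_{j\ne i}K(t_i-t_j)\le\Lambda-|t_i|$ for every $i$. Then $\Lambda\ge\pi\sqrt n-\log n-C$, where $C$ is an absolute constant.

*Proof* - Put

$$U(t)=\sum_jK(|t-t_j|+1/n),\qquad \Lambda_1=\Lambda+K(1/n).$$

Then $U(t_i)\le\Lambda_1-|t_i|$. The function $U$ is convex between consecutive points $t_i$, and $\Lambda_1-|t|$ is concave. Hence $U(t)\le\Lambda_1-|t|$ on all of $[t_1,t_n]$.

Let $a=\Lambda_1-|t_n|\ge0$. For $t\ge t_n$, we have $U(t)\le ae^{-(t-t_n)/2}$. Therefore

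$$\int_{t_n}^\infty U\le2a\le2+\frac{a^2}2\le2+\int_{t_n}^\infty(\Lambda_1-|t|)_+\,dt.$$

The same argument applies to the left of $t_1$, so $\int_{\mathbb R}U\le\Lambda_1^2+4$. On the other hand,

$$\int_{\mathbb R}U=n\Big(\pi^2-2\int_0^{1/n}K\Big)=\pi^2n-O(\log2n).$$

Thus $\Lambda_1\ge\pi\sqrt n-O(1)$. The lemma follows because $K(1/n)\le\log5n$. ////

**Proof of Theorem 4.1** - Since $\delta\le2$, we may assume $k\ge4$. The difference $T_1-T_2$ is not monotone. Hence $T_1$ and $T_2$ are nonconstant and are monotone in the same direction. After replacing $I$ by $-I$ and relabeling if necessary, both are nondecreasing. Their inverses $g_1,g_2$ from Proposition 2.1 are then Pick functions.

Between $I_i$ and $I_{i+1}$, choose a point where $T_1=T_2$, and call the common value $z_i$. For $2\le i\le k-1$, let $J_i$ be the open interval with endpoints $T_1(I_i)$ and $T_2(I_i)$. It has length at least $\delta$, and $J_i\subset(z_{i-1},z_i)$. On $J_i$, one of $g_1,g_2$ exceeds $I_i$ and the other is less than $I_i$.

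Both inverses are defined on $J=(z_1,z_{k-1})$, and they agree at $z_2,\dots,z_{k-2}$. In the coordinate of Lemma A.1, write $z_j=y(s_j)$, and let $y(t_i)$ be the midpoint of $J_i$. Then

$$t_2<s_2<t_3<\dots<s_{k-2}<t_{k-1}.$$

For fixed $i$, replace each $t_j$, $j\ne i$, by the adjacent point $s$ on the side facing $t_i$. This can only increase $K(t_i-t_j)$, and it uses each $s_j$ once. Lemma A.1, with $r=\delta/2$, now gives

$$\sum_{j\ne i}K(t_i-t_j)\le\log(288/\delta)-|t_i|.$$

Lemma A.2, with $n=k-2$, completes the proof. ////

### The construction

From here on, $S$ is nondegenerate. The letters $c,C$ and the symbol $O(\cdot)$ denote constants that depend only on $S$. The *step* $\tau>0$ is always smaller than a sufficiently small such constant.

On the interval of Definition 2.2, none of $S'$, $S''$, and the Schwarzian derivative $S'''/S'-\frac32(S''/S')^2$ vanishes identically. Fix a point $t_0$ where all three are nonzero. Then

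$$S(t_0+v)=S(t_0)+S'(t_0)\,(v+a_2v^2+a_3v^3+\cdots),\qquad a_2\ne0,\quad a_3\ne a_2^2.$$

Let $\sigma(s)=1/(1+e^{-s})$ and $\Sigma_d=\{s:|\operatorname{Im}s|<\pi-d\}$. For $s=a+ib$ with $|b|<\pi$,

$$|\sigma'(s)|=\frac1{2(\cosh a+\cos b)}\le\frac C{a^2+(\pi-|b|)^2},\qquad\operatorname{Im}\sigma(s)=|\sigma'(s)|\sin b.\tag{A.4}$$

On $\Sigma_d$, for $0<d\le1$, both $\sigma$ and $\sigma''/\sigma'=1-2\sigma$ are $O(1/d)$.

The next lemma describes one neuron working on a short interval.

**Lemma A.3** - There is a real analytic function $h(\tau)=-\tau/a_2+O(\tau^2)$ such that, for real $s$,

$$\frac{S(t_0+h(\tau)\sigma(s))-S(t_0)}{S(t_0+h(\tau))-S(t_0)}=\sigma(\phi_\tau(s)),\tag{A.5}$$

where

$$\phi_\tau(s)=s+\tau+\Psi(s),\qquad\Psi(s)=\tau H(\tau,\tau\sigma(s)).$$

The function $H(\tau,\zeta)$ is holomorphic near $(0,0)$ and is real for real arguments. It satisfies $H(\tau,0)=0$ and $\partial_\zeta H(0,0)=\kappa\ne0$.

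*Proof* - The function

$$Q(h,v)=\log\frac{S(t_0+h)-S(t_0+v)}{S'(t_0)(h-v)}$$

is holomorphic near the origin and vanishes there. Its linear part is $a_2(h+v)$, and its coefficient of $hv$ is $a_3-a_2^2$.

With $v=h\sigma(s)$, we have $e^s=v/(h-v)$. So Equation A.5 says that $\phi_\tau(s)=s+Q(0,v)-Q(h,v)$. Define $h(\tau)$ by $\tau=-Q(h,0)$. Then

$$\Psi=Q(0,v)+Q(h,0)-Q(h,v)=hv\,\Gamma(h,v),$$

where $\Gamma$ is holomorphic and $\Gamma(0,0)=a_2^2-a_3$. Substituting $v=(h(\tau)/\tau)\zeta$ gives the stated form, with $\kappa=(a_2^2-a_3)/a_2^2$. ////

A prime on $\Psi$ will mean $\partial/\partial s$, and a dot will mean $\partial/\partial\tau$. If $d\le1$ and $\tau/d$ is small, differentiation of the formula for $\Psi$ gives, on $\Sigma_d$,

$$\begin{gathered}\Psi=O(\tau^2|\sigma|)=O(\tau^2/d),\qquad\operatorname{Im}\Psi=O(\tau^2|\operatorname{Im}\sigma|),\qquad\dot\Psi=O(\tau/d),\\ \Psi'=\kappa\tau^2\sigma'\,[1+O(\tau/d)],\qquad\dot\Psi'=2\kappa\tau\sigma'\,[1+O(\tau/d)].\end{gathered}\tag{A.6}$$

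The second estimate uses the fact that $H$ is real for real arguments. The third remains valid when the step is replaced by a complex number of modulus at most $2\tau$.

**Lemma A.4** - Let $d_1=C_1\tau$, where $C_1$ is a sufficiently large constant. There is a holomorphic function $p$ on $\Sigma_{d_1}$, real on $\mathbb R$, such that

$$p(0)=0,\qquad p(x+\tau)=\phi_\tau(p(x)).$$

For $d_1\le d\le1$ and $x\in\Sigma_d$,

$$\operatorname{Im}p(x)=\operatorname{Im}x+O(\tau),\qquad p'(x)=1+O(\tau/d).\tag{A.7}$$

The implied constants do not depend on $C_1$.

*Proof* - Let $s_0\in\Sigma_{d/2}$, $d_0=\pi-|\operatorname{Im}s_0|$, and $s_{j+1}=\phi_\tau(s_j)$. Suppose that $|\operatorname{Im}(s_j-s_0)|\le d_0/2$ for $j<n$. By Estimates A.6, the real parts increase by at least $\tau/2$ at each step. Formula A.4 then gives

$$\sum_{j<n}|\sigma'(s_j)|\le C\Big(\frac1{d_0^2}+\frac1{\tau d_0}\Big)\le\frac C{\tau d_0}.$$

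Since $|\sin\operatorname{Im}s_j|\le3d_0/2$, it follows that

$$|\operatorname{Im}(s_n-s_0)|\le C\tau^2d_0\sum_{j<n}|\sigma'(s_j)|\le C\tau\le d_0/2.$$

By induction, these bounds hold for every $n$. Consequently the iterates satisfy

$$(\phi_\tau^n)'(s_0)=\prod_{j<n}[1+\Psi'(s_j)]=1+O(\tau/d).$$

Put $p_n(x)=\phi_\tau^n(x-n\tau)$. Since $\Sigma_{d/2}$ is convex,

$$|p_{n+1}(x)-p_n(x)|\le2|\Psi(x-(n+1)\tau)|,\qquad(x\in\Sigma_d).$$

The right side decays geometrically in $n$, locally uniformly in $x$. The limit $p$ satisfies the functional equation and Estimates A.7. It maps $\mathbb R$ onto $\mathbb R$, so a real translation of its argument arranges $p(0)=0$. ////

Fix $C_1\ge20$ so large that the following hold:

- $|p'-1|\le1/2$ on $\Sigma_{d_1}$;
- $p(\Sigma_d)\subset\Sigma_{d/2}$ for $d_1\le d\le1$;
- $|\dot\Psi|\le1$ on $\Sigma_{d_1/2}$ for complex steps of modulus at most $2\tau$.

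On $\Sigma_{d_1}$, define

$$Z(x)=\frac{1+\dot\Psi(p(x))}{p'(x+\tau)},\qquad V(x)=Z(x)-Z(x-\tau).\tag{A.8}$$

The function $Z$ is the first-order effect, in the coordinate $x$, of changing the step of one neuron. Write $\hat V(\omega)=\int_{\mathbb R}V(x)e^{i\omega x}dx$.

**Lemma A.5** - For real $x$ and $\omega$, we have $|V(x)|\le Ce^{-|x|/2}$ and $|\hat V(\omega)|\le Ce^{-|\omega|}$. There is a constant $c_1\in(0,1)$ such that

$$|\hat V(\omega)|\ge c\tau^2e^{-\pi|\omega|}\qquad\text{for }|\omega|\le c_1/\tau.\tag{A.9}$$

*Proof* - The functional equation gives $p'(x+\tau)=[1+\Psi'(p(x))]\,p'(x)$. Hence

$$p'(x+\tau)V(x)=\int_0^\tau\dot\Psi'(p(x-t))\,p'(x-t)\,dt-\Psi'(p(x))\,[1+\dot\Psi(p(x-\tau))].$$

Let $x\in\Sigma_d$, with $d_1\le d\le1$. The bound on $\sigma''/\sigma'$ shows that $\sigma'(p(x-t))=\sigma'(p(x))[1+O(\tau/d)]$ in the integral. By Estimates A.6 and A.7, the two terms on the right have leading parts $2\kappa\tau^2\sigma'(p(x))$ and $-\kappa\tau^2\sigma'(p(x))$. Thus

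$$V(x)=\kappa\tau^2\sigma'(p(x))\,[1+O(\tau/d)].\tag{A.10}$$

Since $|p(x)-x|\le|x|/2$, the function $V$ decays at least like $e^{-|\operatorname{Re}x|/2}$ in each such strip. Taking $d=1$, and moving the Fourier integral to $\operatorname{Im}x=\pm1$, gives the two upper bounds.

For the lower bound we may assume $\omega\ge0$, since $V$ is real on $\mathbb R$. Take $d=1/(1+\omega)$. Then $\tau/d\le\tau+c_1$, which is as small as we wish. Move the integral to the line $\operatorname{Im}x=\pi-2d$. On this line choose $x_*$ with $\operatorname{Re}p(x_*)=0$, and put $b=-\operatorname{Re}x_*$.

If $x=x_*+r$ with $r$ real, then $x+b=r+i(\pi-2d)$ has distance $\rho=(r^2+4d^2)^{1/2}$ from $i\pi$. By Estimates A.7,

$$p(x)-(x+b)=O(\tau+|r|\tau/d)=O(\rho\tau/d).$$

The segment joining $p(x)$ to $x+b$ lies in the strip $0\le\operatorname{Im}s<\pi$, at distance at least $\rho/2$ from $i\pi$. In that strip, $|\sigma'(s)|\le C|s-i\pi|^{-2}$ and $|\sigma''(s)|\le C|s-i\pi|^{-3}$. Equation A.10 therefore becomes

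$$V(x)=\kappa\tau^2\big[\sigma'(x+b)+O(\tau d^{-1}\rho^{-2})\big].$$

On the line, $|e^{i\omega x}|\le e^2e^{-\pi\omega}$ and $\int\rho^{-2}dr=\pi/(2d)$. The Fourier transform of $\sigma'$ is $\pi\omega/\sinh\pi\omega$. Hence

$$\hat V(\omega)=\kappa\tau^2\Big[e^{-i\omega b}\frac{\pi\omega}{\sinh\pi\omega}+O(\tau d^{-2}e^{-\pi\omega})\Big].$$

The first term in brackets has modulus at least $d^{-1}e^{-\pi\omega}$. It is at least twice the error when $c_1$ and $\tau$ are small. ////

Let $N=\lceil\tau^{-2}\rceil$. Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on $\Sigma_{3d_1}$ that are real on $\mathbb R$, with the supremum norm. The next lemma solves the linearized problem.

**Lemma A.6** - There are a constant $c_2>0$ and a linear map $\mathcal M:\mathcal H\to\mathbb R^{2N+1}$ of norm at most $C\tau^{-3}$ such that $\lambda=\mathcal Mu$ satisfies

$$\Big|\sum_{n=-N}^N\lambda_nZ(x+n\tau)-u(x)\Big|\le e^{-c_2/\tau}\|u\|\qquad\text{for real }|x|\le\frac1{2\tau}.$$

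*Proof* - Assume $\|u\|=1$, and put

$$u_1(x)=\frac{u(x)}{1+e^{-1/\tau}\cosh(x/4)}.$$

On the stated interval, $|u_1-u|\le e^{-7/(8\tau)}$. In the strip, $\operatorname{Re}\cosh(x/4)\ge2^{-1/2}\cosh(\operatorname{Re}x/4)$. So the integral of $|u_1|$ along each horizontal line is $O(1/\tau)$, and

$$|\hat u_1(\omega)|\le C\tau^{-1}e^{-(\pi-3d_1)|\omega|}.$$

Let $\Omega=c_1/\tau$. Since $d_1\Omega$ is a constant, Inequality A.9 gives $\int_{-\Omega}^\Omega|\hat u_1/\hat V|\le C\tau^{-4}$. Define

$$\mu_n=\frac\tau{2\pi}\int_{-\Omega}^\Omega\frac{\hat u_1(\omega)}{\hat V(\omega)}\,e^{i\omega n\tau}d\omega,\qquad(n\in\mathbb Z).$$

These numbers are real, depend linearly on $u$, and are $O(\tau^{-3})$.

With $\omega_j=\omega+2\pi j/\tau$, Poisson summation gives

$$\tau\sum_ne^{i\omega n\tau}V(x+n\tau)=\sum_j\hat V(\omega_j)e^{-i\omega_jx}.$$

Therefore

$$\sum_{n\in\mathbb Z}\mu_nV(x+n\tau)=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{\hat u_1(\omega)}{\hat V(\omega)}\sum_j\hat V(\omega_j)e^{-i\omega_jx}\,d\omega.$$

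The term $j=0$ contributes $u_1(x)+O(\tau^{-1}e^{-\Omega})$. By Lemma A.5, the other terms together contribute $O(\tau^{-4}e^{-1/\tau})$.

Now replace $\mu_n$ by zero unless $-N<n\le N$. For each discarded term, $|x+n\tau|\ge|n|\tau/2$, so the sum changes by $O(\tau^{-4}e^{-1/(4\tau)})$. Finally, put $\lambda_n=\mu_n-\mu_{n+1}$. By Equation A.8, the remaining sum equals $\sum_{n=-N}^N\lambda_nZ(x+n\tau)$. ////

**Lemma A.7** - For $u\in\mathcal H$ with $\|u\|\le\tau^{14}$, there is a vector $\lambda\in\mathbb R^{2N+1}$, continuous in $u$ and with $\|\lambda\|\le\tau^{10}$, that has the following property. For real $|x|\le1/(2\tau)$,

$$\phi_{\tau+\lambda_N}\circ\dots\circ\phi_{\tau+\lambda_{-N}}\big(p(x-N\tau)\big)=p\big(X+(N+1)\tau\big),\tag{A.11}$$

where $X$ is real and $|X-x-u(x)|\le e^{-c_2/\tau}$.

*Proof* - Let $x\in\Sigma_{2d_1}$, and let $\nu$ be complex with $|\nu|<\tau^3$. Then

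$$|\phi_{\tau+\nu}(p(x))-p(x+\tau)|\le2|\nu|.$$

Since $|p'-1|\le1/2$ on a convex strip, $p$ is injective and shrinks no distance by more than a factor of two. Its image of the disk of radius $d_1$ about $x+\tau$ contains the disk of radius $d_1/2$ about $p(x+\tau)$. Hence

$$\phi_{\tau+\nu}(p(x))=p\big(x+\tau+E(\nu,x)\big),$$

where $E$ is holomorphic and is real for real arguments. Moreover, $|E(\nu,x)|\le4|\nu|$ and $\partial_\nu E(0,x)=Z(x)$.

For $x\in\Sigma_{3d_1}$ and a complex vector $\lambda$ with $\|\lambda\|<\tau^3$, define

$$X_{-N}=x,\qquad X_{n+1}=X_n+E(\lambda_n,X_n+n\tau).$$

The total displacement is at most $4(2N+1)\tau^3\le20\tau\le d_1$, so every $X_n$ lies in $\Sigma_{2d_1}$. Equation A.11 holds with $X=X_{N+1}$. The function $X-x$ is holomorphic in $(\lambda,x)$ and is bounded by $1$. Its expansion at $\lambda=0$ is

$$X=x+\sum_{n=-N}^N\lambda_nZ(x+n\tau)+R_\lambda(x),$$

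where $R_\lambda$ vanishes to second order.

For $\|\lambda\|\le\tau^3/2$, Cauchy's estimate in two directions, each with radius $\tau^3/4$, bounds the second derivative in $\lambda$ by $16\tau^{-6}$ as a bilinear form. On the real ball $\|\lambda\|\le\tau^{10}$, the map $\lambda\mapsto R_\lambda\in\mathcal H$ therefore has Lipschitz constant at most $16\tau^4$.

It follows that $\lambda\mapsto\mathcal M(u-R_\lambda)$ has Lipschitz constant at most $C\tau\le1/2$ on this ball. It maps the ball into itself, because $\|\mathcal Mu\|\le C\tau^{11}\le\tau^{10}/2$. Its fixed point depends continuously on $u$. At the fixed point, apply Lemma A.6 to $u-R_\lambda$, whose norm is at most $1$. This gives the required bound on $X-x-u(x)$. ////

We also need the following form of Brouwer's theorem.

**Fact A.1** (Poincaré-Miranda; Reference 17) - Let $f:[-1,1]^k\to\mathbb R^k$ be continuous. If $\xi_if_i(\xi)\ge0$ whenever $\xi_i=\pm1$, for every $i$, then $f$ has a zero.

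**Proof of Theorem 4.2** - Put $\Lambda=\pi\sqrt{k+1}$ and $\tau=1/(M\Lambda)$. Choose the constant $M\ge2$ so large that, for all $k\ge1$, the preceding lemmas apply and

$$e^{-c_2/\tau}\le\tfrac12\tau^{17}e^{-\Lambda}.\tag{A.12}$$

This is possible because $\Lambda=1/(M\tau)$ and $\tau\le1/M$.

*The nodes.* The density $q(t)=(\Lambda-|t|)_+/\pi^2$ has total mass $k+1$. Let $x_1<\dots<x_k$ divide $[-\Lambda,\Lambda]$ into intervals of mass one. For $j\ne i$, compare $K(x_j-x_i)$ with the integral of $K(t-x_i)q(t)$ over the interval adjacent to $x_j$ on the side facing $x_i$. This gives

$$\sum_{j\ne i}K(x_j-x_i)\le\int K(t-x_i)q(t)\,dt\le\Lambda-|x_i|+\pi^{-2}\!\int|t|K(t)\,dt.$$

Thus the functions $\Pi_i(x)=\prod_{j\ne i}\tanh((x-x_j)/4)$ satisfy $|\Pi_i(x_i)|\ge ce^{|x_i|-\Lambda}$. They are bounded by $1$ for $|\operatorname{Im}x|<\pi$.

Put $\eta_i=\tau^{17}e^{|x_i|-\Lambda}\le1$, and define

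$$u_\xi(x)=\sum_{i=1}^k\xi_i\eta_i\frac{\Pi_i(x)}{\Pi_i(x_i)},\qquad(\xi\in[-1,1]^k).$$

Then $u_\xi(x_i)=\xi_i\eta_i$. Since $k\le\tau^{-2}$, we also have $\|u_\xi\|\le Ck\tau^{17}\le\tau^{14}$. Let $\lambda(\xi)$ be given by Lemma A.7, and let $X^{(i)}(\xi)$ be the value of $X$ at $x=x_i$. By Inequality A.12,

$$\xi_i\,[X^{(i)}(\xi)-x_i]\ge\eta_i/2\qquad\text{whenever }\xi_i=\pm1.\tag{A.13}$$

*The chain.* Assign a small positive step $\tau_j$ to the $j$th neuron. Say that this neuron is in *state* $s$ if the argument of its sigmoid is $t_0+h(\tau_j)\sigma(s)$. By Equation A.5, its output is a nonconstant affine function of $\sigma(\phi_{\tau_j}(s))$. We can therefore choose the next weight and shift so that the next neuron is in state $\phi_{\tau_j}(s)$ for every $s$. Since $\sigma(-s)=1-\sigma(s)$, we can instead put it in state $-\phi_{\tau_j}(s)$; call this a *reversal*. In both cases, the weight and shift depend continuously on the steps.

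Use, in order:

1. one neuron of step $\tau$, with $\beta_1=0$;
2. $2N+1$ neurons of steps $\tau+\lambda_n(\xi)$, $n=-N,\dots,N$, followed by a reversal;
3. $N+1$ neurons of step $\tau$;
4. an output neuron of step $\tau$.

The depth is $L_0=3N+3\le Ak$, and the parameters $(W(\xi),B(\xi))$ are continuous in $\xi$. Take the inputs

$$I_i=t_0+h(\tau)\,\sigma\big(p(x_i-(N+1)\tau)\big),$$

which do not depend on $\xi$. On input $I_i$, the second neuron is in state $p(x_i-N\tau)$. By Equation A.11, the response is $Y(X^{(i)}(\xi))$, where

$$Y(X)=S\big(t_0+h(\tau)\sigma(\Theta(X))\big),\qquad\Theta(X)=\phi_\tau^{N+1}\big(-p(X+(N+1)\tau)\big).$$

On the real line, $\phi_\tau(s)=s+\tau+O(\tau^2)$, $\phi_\tau'=1+O(\tau^2)$, and $p'=1+O(\tau)$. Also $p(0)=0$ and $N\tau^2=O(1)$. It follows that $\Theta'\le-c$, and that $\Theta(X)=-X+O(1)$ for $|X|\le1/\tau$. Hence $Y'$ has a constant sign $\epsilon$, and

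$$|Y'(X)|\ge c\tau e^{-|X|},\qquad(|X|\le1/\tau).\tag{A.14}$$

*The margin.* Put $O_i=Y(x_i)$. By Inequalities A.13 and A.14, whenever $\xi_i=\pm1$,

$$\epsilon\,\xi_i\,[F_i(W(\xi),B(\xi))-O_i]\ge c\tau e^{-|x_i|}\eta_i=c\tau^{18}e^{-\Lambda}.\tag{A.15}$$

Call the right side $2\delta$.

If $L>L_0$, insert $L-L_0$ neurons of step $\tau'$ just before the output neuron. As $\tau'\to0$, the map $\phi_{\tau'}$ tends to the identity uniformly on $\mathbb R$. So for small $\tau'$, the left side of Inequality A.15 is still at least $\delta$.

Let $G$ be continuous, with $\|G-F\|<\delta$ everywhere. Fact A.1 applies to

$$f(\xi)=\epsilon\,[G(W(\xi),B(\xi))-D],\qquad D=(O_1,\dots,O_k).$$

Thus $G$ takes the value $D$, and $D$ is $\delta$-stable. Since $\tau\ge ck^{-1/2}$ and $\Lambda\le\pi\sqrt k+\pi$, we have $\delta\ge ck^{-9}e^{-\pi\sqrt k}$. ////

## REFERENCES

1. J. M. Martin. *Equations of Learning and Capacity of Layered Neural Networks.* China Lake, Calif., Naval Weapons Center, May 1989. (NWC TP 7013.)

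2. W. Hurewicz and H. Wallman. *Dimension Theory.* Princeton University Press, 1941.

3. E. D. Sontag. "Feedforward Nets for Interpolation and Classification," *J. Comput. System Sci.*, Vol. 45 (1992), pp. 20-48.

4. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks with Smooth Activations," arXiv:2308.02001.

5. L. Madden. "Interpolation with Deep Neural Networks with Non-Polynomial Activations: Necessary and Sufficient Numbers of Neurons," arXiv:2405.13738.

6. P. Grohs and M. Trödler. "Full Rank and Stable Sampling of Tanh Networks," arXiv:2611.25867.

7. Y. Duan, L. Li, G. Ji, and Y. Cai. "Vanilla Feedforward Neural Networks as a Discretization of Dynamical Systems," arXiv:2209.10909.

8. J. Shin, N. Kim, G. Hwang, and S. Park. "Minimum Width for Universal Approximation Using Squashable Activation Functions," arXiv:2504.07371.

9. N. Golowich, A. Rakhlin, and O. Shamir. "Size-Independent Sample Complexity of Neural Networks," *Proceedings of the Conference on Learning Theory*, 2018.

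10. H. Epstein. "New Proofs of the Existence of the Feigenbaum Functions," *Comm. Math. Phys.*, Vol. 106 (1986), pp. 395-426.

11. D. J. Newman. "Rational Approximation to |x|," *Michigan Math. J.*, Vol. 11 (1964), pp. 11-14.

12. T. Ganelius. "Rational Approximation in the Complex Plane and on the Line," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, Vol. 2 (1976), pp. 129-45.

13. M. Sugihara. "Near Optimality of the Sinc Approximation," *Math. Comp.*, Vol. 72 (2003), pp. 767-86.

14. J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.

15. R. Bhatia. *Matrix Analysis.* New York, Springer, 1997.

16. M. J. Kearns and R. E. Schapire. "Efficient Distribution-Free Learning of Probabilistic Concepts," *J. Comput. System Sci.*, Vol. 48 (1994), pp. 464-97.

17. W. Kulpa. "The Poincaré-Miranda Theorem," *Amer. Math. Monthly*, Vol. 104 (1997), pp. 545-50.
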